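# Sharp Lower Bounds on the Size of Neural Networks That Evaluate the Constraints of a Variational Inequality Once

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The double projection neural network of Gao and Liao uses $m+n$ state variables to solve variational inequalities with $n$ variables, $m$ concave inequality constraints, $p$ linear equations, and a box constraint. This paper studies how far that number can be reduced by networks whose right-hand side evaluates the inequality constraints at one point.

First, let $n\ge2$, and suppose that the equations omit one variable and fix none. A locally Lipschitz network that accesses the data as the Gao–Liao network does needs $m+n$ states, provided that its equilibria always yield solutions and that, under the Slater condition, every trajectory converges to an equilibrium and all equilibria are Lyapunov stable.

Second, let $n-p\ge2$. Allow arbitrary continuous processing, free use of the box, and $k$ adaptively chosen linear combinations of the mapping and the constraint gradients. If the output converges to a solution from every starting point, and the states are ultimately bounded uniformly on compact families of problems, then $m+n-p+1-k$ states are needed. This number is attained for every $1\le k\le m+1$ on solvable cocoercive problems with known modulus, locally Lipschitz constraint gradients, and a Slater point. Both lower bounds hold already for strongly convex quadratic programs.

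***Index Terms*—** Lower bound, model complexity, neural network, topological degree, variational inequality.

## I. INTRODUCTION

The problem studied here is to find $u^*\in C$ with

$$(u-u^*)^TF(u^*)\ge0\quad\forall u\in C=\{u\in\Omega\mid g(u)\ge0,\ Du=d\}.\tag{1}$$

The set $\Omega=\{u\in\mathbb R^n\mid l\le u\le h\}$ is a box whose bounds $l<h$ may be infinite. The matrix $D\in\mathbb R^{p\times n}$ has rank $p$. The functions $g_1,\dots,g_m$, $m\ge1$, are concave on $\mathcal D=\{u\mid Du=d\}$, and $g'=[\nabla g_1,\dots,\nabla g_m]$.

A neural network for (1) is an autonomous differential equation whose output tends to a solution. Each state variable requires an integrator, so models are compared by their *size*, the number of states. The models in [2]–[4] store all multipliers and have size $m+n+p$. Gao and Liao [1] reduced this to $m+n$ by projecting first onto $\mathcal D$ and then onto $\Omega$.

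Size $n$ has been reached in other ways. Exact penalty networks such as [5] have discontinuous right-hand sides. The safe monotone flow of Allibhoy and Cortés [6] is continuous, but it solves a quadratic program involving all the constraint gradients at every instant. The network in [1] needs only one linear combination of $F(u)$ and these gradients.

It is natural to expect that most of the $m$ multiplier states could be removed. By Carathéodory's theorem, a solution that has a multiplier vector has one with at most $n$ nonzero entries. A count of the parameters needed to certify a solution therefore gives no bound that grows with $m$.

The closest lower bounds known to us concern minimal lifting in operator splitting. They are due to Ryu [7] and Malitsky and Tam [8], and were extended to primal-dual methods in [9]. They count copies of the underlying space and allow only linear operations between resolvent evaluations. In [9], the number of dual variables is fixed in advance. These results do not exclude a nonlinear encoding of the multipliers in a few states.

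We show that convergence from every starting point is a topological obstruction to such an encoding. For networks that evaluate $g$ at one point, our results are as follows.

1) The size $m+n$ is optimal among locally Lipschitz networks with the data access and the guarantees of [1], when $n\ge2$ and the equations omit one variable and fix none (Theorem 1).
2) For $n-p\ge2$, a continuous, globally convergent network with uniformly ultimately bounded states and $k$ gradient combinations has size at least $m+n-p+1-k$ (Theorem 2).
3) For $2\le k\le m+1$, a new network attains this size for cocoercive mappings and for locally Lipschitz convex gradients, under the assumptions below (Theorem 3). Thus each additional combination saves exactly one state (Corollary 1).

The first proof uses the carrier construction of combinatorial topology [10]. The second uses an antipodal argument, as in the theory of continuous nonlinear widths [11]. The new network combines constraint aggregation [12] with the flow in [6]. Its energy function contains a gap function with linearized constraints, as in [6] and [13].

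We write $P_Y$ for the projection onto a closed convex set $Y$, $N_Y$ for its normal cone, and $P$ for the orthogonal projector onto $\ker D$. Further, $e_i$ is a coordinate vector, $B_R$ is the open ball of radius $R$ about the origin, and $x^+=\max\{x,0\}$ componentwise. A trajectory is any maximal forward solution of the state equation. The mapping $PF$ is *cocoercive* on $\mathcal D$ with modulus $\gamma>0$ if

$$(u-v)^T[F(u)-F(v)]\ge\gamma\|P[F(u)-F(v)]\|^2\quad\forall u,v\in\mathcal D.$$

The upper bounds use the standing assumptions of [1].

*Assumptions:*

1) Problem (1) has a solution.
2) $g'$ is locally Lipschitz near $\mathcal D$.
3) (Slater) Some $\hat u\in\mathcal D$ satisfies $g(\hat u)>0$ and $l<\hat u<h$.

Section II defines the networks, and Section III states the results. Section IV gives examples, and Section V concludes. The proofs are in the Appendix.

## II. NEURAL NETWORK MODELS

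With $z=(x,\lambda)$, $u=P_{\mathcal D}(x)$, and $\tilde\lambda=[\lambda-g(u)]^+$, the network in [1] is

$$\frac{dz}{dt}=-\rho\begin{pmatrix}2\{u-P_\Omega[2u-x-P(\alpha F(u)-g'(u)\tilde\lambda)]\}\\ \lambda-\tilde\lambda\end{pmatrix},\tag{2}$$

where $\rho,\alpha>0$. Put $M(u)=[F(u),-g'(u)]$, with columns numbered $0,\dots,m$. We call a vector $M(u)w$ a *product*. Network (2) evaluates $g$, then one product, then $P_\Omega$. Our first class keeps this order and leaves everything else arbitrary.

*Definition 1:* A *type I network* of size $N$ has state $z\in\mathbb R^N$ and the following form.

*State Equation:*
$$L=M(u)W(z,g(u)),\qquad v=V(z,g(u),L),\qquad \frac{dz}{dt}=\Phi(z,g(u),L,P_\Omega(v)).$$

*Output Equation:* $u=U(z)$.

The maps $U,W,V,\Phi$ are locally Lipschitz. They may depend on $m,n,D,d$, but not on $F,g,\Omega$.

The second class knows the box and may use several products.

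*Definition 2:* A *type II network* of size $N$ with $k$ products has state $z\in\mathbb R^N$ and the following form.

*State Equation:*
$$L^j=M(u)W_j(z,g(u),L^1,\dots,L^{j-1})\quad(1\le j\le k),\qquad\frac{dz}{dt}=\Phi(z,g(u),L^1,\dots,L^k).$$

*Output Equation:* $u=U(z)$.

The maps may depend on $m,n,D,d,\Omega$, but not on $F,g$. The maps $U,W_j$ are continuous. The map $\Phi$ is continuous on the set of arguments that arise from problems satisfying the Slater condition.

The models in [1]–[4] are of type II with $k=1$. Our lower bounds use only the *test problems*

$$F(u)=u-a+c,\qquad g(u)=G^T(u-a),\tag{3}$$

where $a\in\mathcal D$, and $c$ and the columns $G_i$ lie in $\ker D$. These are quadratic programs with identity Hessian. A test problem is *regular* if it satisfies the Slater condition, in which case it has exactly one solution.

*Definition 3:* For type I networks, we consider the following properties.

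- **(A1)** For every test problem and every box, including infeasible ones, the output at any equilibrium solves (1).
- **(A2)** For every regular test problem, each trajectory converges to an equilibrium, and each equilibrium is Lyapunov stable.

For type II networks, we consider the following properties.

- **(B1)** For every regular test problem, each trajectory exists on $[0,\infty)$, and its output converges to the solution.
- **(B2)** For every compact set of regular data $(a,c,G)$, there is an $R$ such that $\limsup_{t\to\infty}\|z(t)\|<R$ for all trajectories of these problems.

*Remark 1:* Network (2) with $\alpha<4$ is of type I. It satisfies (A1) by [1, Lemma 1.2)], whose proof uses neither solvability nor the Slater condition. It satisfies (A2) by [1, Th. 1], which gives stability and convergence to an equilibrium under Assumptions 1)–3) when $PF$ is cocoercive on $\mathcal D$ and $\alpha<4\gamma$.

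We now construct a type II network for $2\le k\le m+1$. Split $\{1,\dots,m\}$ into $q=k-1$ nonempty groups $I_1,\dots,I_q$. Let $\Delta\subset\mathbb R^m$ be the product of the probability simplices on these groups. For $\theta\in\mathbb R^m$, let $\theta^j$ agree with $\theta$ on $I_j$ and vanish elsewhere. Put $X=\Omega\cap\mathcal D$ and

$$X(u,\theta)=\{v\in X\mid(\theta^j)^T[g(u)+g'(u)^T(v-u)]\ge0,\ j=1,\dots,q\}.$$

The state is $(u,y)\in\mathcal D\times\operatorname{aff}\Delta$, and the output is $u$.

*State Equation:*
$$\theta=P_\Delta[y-g(u)],\qquad\frac{du}{dt}=P_{X(u,\theta)}[u-F(u)]-u,\qquad\frac{dy}{dt}=\theta-y.\tag{4}$$

This network uses the $k$ products $F(u),g'(u)\theta^1,\dots,g'(u)\theta^q$. In affine coordinates, its size is $(n-p)+(m-q)$. For $k=m+1$, it is the safe monotone flow [6] restricted to $\mathcal D$. Table I compares the models.

**TABLE I. Model complexity of related networks**

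| Model | Size | Products | Projection for the decision variables |
|---|---|---|---|
| [2]–[4] | $m+n+p$ | $1$ | onto $\Omega$ |
| (2) | $m+n$ | $1$ | onto $\mathcal D$, then $\Omega$ |
| (4) | $m+n-p+1-k$ | $k$ | onto $X$ cut by $k-1$ half-spaces |
| [6] on $\mathcal D$ | $n-p$ | $m+1$ | onto $X$ cut by $m$ half-spaces |

## III. SIZE AND CONVERGENCE ANALYSIS

### A. Optimality of the Double Projection Network

The dynamics enter the first bound only through the following known fact; see [14].

*Lemma 1:* Suppose that every trajectory of a locally Lipschitz system on $\mathbb R^N$ converges to an equilibrium, and that all equilibria are Lyapunov stable. Then the equilibrium set is a retract of $\mathbb R^N$.

**Theorem 1:** Let $n\ge2$. Assume that some variable does not occur in $Du=d$, and that no coordinate is constant on $\mathcal D$. Then every type I network satisfying (A1) and (A2) has size
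$$N\ge m+n.$$

*Proof:* See the Appendix.

*Remark 2:* The hypothesis on $D$ holds when $p=0$. For $1\le p\le n-2$, it holds, for example, for the equations $u_2=\dots=u_{p+2}$. Hence (2) has the least worst-case size in its class for every $m$ and every $p\le n-2$. No boundedness of the equilibrium set is assumed.

### B. Networks With Several Products

With several products, the proof uses the Brouwer degree. The next two lemmas are forms of classical results; see [15]. We include their proofs.

*Lemma 2:* Let $f:\mathbb R^N\to\mathbb R^N$ be continuous. Suppose that all trajectories of $\dot z=f(z)$ exist on $[0,\infty)$ and satisfy $\limsup\|z(t)\|<R$. Then $\deg(f,B_R,0)=(-1)^N$.

*Lemma 3:* Let $T$ be an orthogonal involution of a Euclidean space $Y$, with fixed subspace $Y_+$. Let $O\subset Y$ be bounded, open, and $T$-invariant. If $H:\overline O\to Y$ is continuous, commutes with $T$, and has no zero on $\partial O$, then
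$$\deg(H,O,0)\equiv\deg(H|_{Y_+},O\cap Y_+,0)\pmod2.$$

**Theorem 2:** Assume that $n-p\ge2$ and that $\mathcal D$ meets the interior of $\Omega$. Then every type II network with $k$ products satisfying (B1) and (B2) has size
$$N\ge m+n-p+1-k.$$

*Proof:* See the Appendix.

*Remark 3:* Theorem 2 assumes neither Lyapunov stability nor convergence of the state. It therefore also covers networks that scan the constraints with an internal oscillator.

### C. Attaining the Bound

**Theorem 3:** Let Assumptions 1)–3) hold, and let $2\le k\le m+1$. Suppose that, on $\mathcal D$, the mapping $PF$ is either cocoercive or the locally Lipschitz gradient of a convex function. Then (4) has a continuous right-hand side, and every trajectory is bounded and exists on $[0,\infty)$. Moreover, $u(t)$ converges to a solution of (1), and $\operatorname{dist}(y(t),\Delta)\to0$.

*Proof:* See the Appendix.

In the next statement, the modulus is normalized to one by scaling $F$.

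**Corollary 1:** Assume that $n-p\ge2$, that $\mathcal D$ meets the interior of $\Omega$, and that $1\le k\le m+1$. Consider the type II networks with $k$ products that satisfy (B2) and whose output converges to a solution along every trajectory, whenever Assumptions 1)–3) hold and $PF$ is cocoercive on $\mathcal D$ with modulus one. Their minimum size is exactly
$$m+n-p+1-k.$$

*Proof:* See the Appendix.

*Remark 4:* Size counts integrators and does not charge for the projections in Table I. In the setting of Theorem 1, the results show that using one projection onto $\Omega$, instead of a projection onto $\Omega\cap\mathcal D$, costs exactly $p$ states.

## IV. ILLUSTRATIVE EXAMPLES

Throughout this section, $p=0$ and $\Omega=\mathbb R^n$.

*Example 1 (saving one state):* For $k=2$, put $b=g'(u)\theta$ and $\sigma=\theta^Tg(u)$. Network (4) becomes

$$\frac{du}{dt}=-F(u)+\frac{[b^TF(u)-\sigma]^+}{\|b\|^2}\,b,\qquad\frac{dy}{dt}=\theta-y.$$

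If $b=0$, then $\sigma>0$ by concavity and the Slater condition. The second term is then taken to be zero, and it vanishes nearby. Thus the network is locally Lipschitz for locally Lipschitz $F$, and its size is $m+n-1$.

For $n=2$ and $m=1000$, the minimum size in Corollary 1 is $1002$ with one product and $1001$ with two. Yet two nonzero multipliers suffice for each individual problem.

*Example 2 (boundedness is needed):* Consider the penalty network
$$\dot u=-F(u)+\vartheta^+g'(u)[-g(u)]^+,\qquad\dot\vartheta=1.$$
It has size $n+1$ and uses one product. On a regular test problem, $\frac{d}{dt}\frac12\|u-u^*\|^2\le\|F(u^*)\|\|u-u^*\|$, so trajectories are global. If $\lambda^*$ is a multiplier and $\vartheta>0$, then

$$\frac{d}{dt}\frac{\|u-u^*\|^2}{2}\le-\|u-u^*\|^2+\|\lambda^*\|\|[-g(u)]^+\|-\vartheta\|[-g(u)]^+\|^2\le-\|u-u^*\|^2+\frac{\|\lambda^*\|^2}{4\vartheta}.$$

Hence (B1) holds, and (B2) cannot be dropped from Theorem 2.

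*Example 3 (a limit on evaluations of $g$ is needed):* For affine $g$, the values at $u,u+e_1,\dots,u+e_n$ determine $g'$. A network given these values could run (4) with $k=m+1$, using $n$ states and only the product $F(u)$.

## V. CONCLUSION

Under the hypotheses of Theorem 1, the size of the Gao–Liao network cannot be reduced without changing its access to the data or weakening its guarantees. Under those of Corollary 1, the size $N$ and the number $k$ of products obey the exact trade-off $N+k=m+n-p+1$. We have not determined whether Theorem 1 holds when every variable occurs in the equations. We also leave open whether the trade-off is attained for all $k$ by locally Lipschitz networks with Lyapunov stable equilibria.

## APPENDIX

### Proof of Lemma 1

Map each initial point to the limit of its trajectory. This map fixes the equilibria. Let the trajectory from $z^0$ tend to $z^*$, and let $\varepsilon>0$. Choose an open neighborhood of $z^*$ from which trajectories stay within $\varepsilon$ of $z^*$. The trajectory from $z^0$ enters this neighborhood, and so do those from nearby points. Their limits are within $\varepsilon$ of $z^*$, so the map is continuous. ∎

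### Proof of Theorem 1

*Step 1: A polytope of multipliers.* Let $u_1$ be the variable absent from the equations. Then $e_1\in\ker D$, and $Pe_2,\dots,Pe_n$ span $\ker D\cap e_1^\perp$, which has dimension $n-p-1$.

Since no coordinate is constant on $\mathcal D$, some $s\in\ker D$ has $s_1=0$ and $s_j\ne0$ for all $j\ge2$. Reversing the signs of coordinates preserves boxes and Definitions 1 and 3. We may therefore assume that $s_j>0$ for $j\ge2$. Put $c=\sum_{j\ge2}Pe_j$, so that $s^Tc>0$ and $e_1^Tc=0$. Define

$$\Pi=\Big\{(\lambda,\nu)\in\mathbb R^m_+\times\mathbb R_+^{n-1}\ \Big|\ \Big(\sum_i\lambda_i\Big)c+\sum_{j\ge2}\nu_jPe_j=c\Big\}.$$

Multiplying the equation by $s^T$ shows that $\Pi$ is bounded. It contains the positive point $\lambda_i=1/(2m)$, $\nu_j=1/2$. Hence
$$\dim\Pi=(m+n-1)-(n-p-1)=m+p.$$

For a nonempty face $\Sigma$ of $\Pi$, let $S$ and $J$ index the coordinates of $\lambda$ and $\nu$ that are not identically zero on $\Sigma$. Then $\Sigma$ consists of the points of $\Pi$ supported on $(S,J)$. For $a\in\mathcal D$, let $Q(a,\Sigma)$ be problem (3) with this $c$ and

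$$G_i=\begin{cases}c,&i\in S,\\c+e_1,&i\notin S,\end{cases}\qquad\Omega=\Omega_J:=\{u\mid u_j\ge a_j\ \forall j\in J\}.$$

The point $a+s$ is a Slater point. Every point of $\Sigma$ provides multipliers at $a$, so $a$ is the unique solution. Let $E(a,\Sigma)$ be the equilibrium set of the network on this problem.

*Step 2: The form of an equilibrium.* Let $z\in E(a,\Sigma)$. By (A1), $U(z)=a$. The network computes
$$w=W(z,0),\qquad L=w_0c-\sum_{i\ge1}w_iG_i,\qquad v=V(z,0,L),\qquad\bar v=P_\Omega(v).$$
Any test problem with the same $a$ that returns the same $L$ and $\bar v$ also has $z$ as an equilibrium. By (A1), $a$ solves that problem.

Suppose that $\bar v_j\ne a_j$. Cut the $j$th interval of $\Omega$ at $(a_j+\bar v_j)/2$ and keep the part containing $\bar v_j$. The new box returns $\bar v$ and excludes $a$, a contradiction. Thus $\bar v=a$. It follows that $a-v\ge0$ and that its support $J'$ lies in $J$.

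The box $\Omega_{J'}$ also returns $a$. Put $K=\operatorname{cone}\{Pe_j\mid j\in J'\}\subset e_1^\perp$. By Farkas' lemma, for all $\hat c,\hat G_1,\dots,\hat G_m\in\ker D$,

$$w_0\hat c-\sum_{i\ge1}w_i\hat G_i=L\quad\Longrightarrow\quad\hat c\in\operatorname{cone}\{\hat G_1,\dots,\hat G_m\}+K.\tag{5}$$

We apply (5) three times.

- If $w_0=0$, then $\hat c=-e_1$ and $\hat G=G$ contradict (5). So $w_0\ne0$, and we set $\lambda_i=w_i/w_0$.
- Taking $\hat G=0$ and $\hat c=L/w_0$ gives $L/w_0\in K$.
- Taking $\hat G_i=e_1$, the other columns zero, and $\hat c=L/w_0+\lambda_ie_1$ gives $\lambda_i\ge0$.

Consequently,
$$\frac L{w_0}=\Big(1-\sum_i\lambda_i\Big)c-\Big(\sum_{i\notin S}\lambda_i\Big)e_1\in K\subset e_1^\perp.\tag{6}$$
Thus $\lambda$ is supported on $S$, and $L=(w_0-\sum_{i\ge1}w_i)c$.

Use this last formula, with $w=W(z,0)$, to define $L$ as a function of $z$ alone. Then $v=V(z,0,L)$ and
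$$\chi(z)=\big(\lambda,\ (U(z)-v)_{2,\dots,n}\big)$$
are functions of $z$ that do not depend on $a$ or $\Sigma$. They are locally Lipschitz where $w_0\ne0$. For $z\in E(a,\Sigma)$, the vector $\chi(z)$ is nonnegative and supported on $(S,J)$. By (6), its support contains that of a point of $\Pi$, and hence that of a vertex.

If $\Sigma\subset\Sigma'$, then $Q(a,\Sigma')$ returns the same $L$ and $\bar v$ at $z$, because $\chi(z)$ is supported on $(S,J)$. Therefore
$$E(a,\Sigma)\subset E(a,\Sigma').\tag{7}$$

*Step 3: Every multiplier is represented.* For a vertex $\xi$ of $\Pi$, let $m_\xi(z)$ be the product of the coordinates of $\chi(z)$ over the support of $\xi$. Set
$$\kappa(z)=\frac{\sum_\xi m_\xi(z)\,\xi}{\sum_\xi m_\xi(z)}.$$
This map is locally Lipschitz on the open set where $w_0$ and the denominator are nonzero. By Step 2, that set contains $E(a,\Sigma)$, and $\kappa(E(a,\Sigma))\subset\Sigma$.

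Fix $a$. We construct a continuous map $\iota:\Pi\to\mathbb R^N$ with $\iota(\Sigma)\subset E(a,\Sigma)$, by induction on the dimension of the face $\Sigma$. At a vertex, choose any equilibrium of the corresponding problem. If $\iota$ is defined on the relative boundary of $\Sigma$, its values there lie in $E(a,\Sigma)$ by (7). Extend it continuously over $\Sigma$ and compose with the retraction onto $E(a,\Sigma)$ from Lemma 1. This leaves the boundary values unchanged.

The map $\kappa\circ\iota$ sends each face of $\Pi$ into itself. Its linear homotopy to the identity preserves the relative boundary. Hence it has degree one and is onto.

Since $a\in\mathcal D$ was arbitrary, the image of $z\mapsto(U(z),\kappa(z))$ contains $\mathcal D\times\Pi$. Locally Lipschitz maps do not increase Hausdorff dimension, so $N\ge(n-p)+(m+p)=m+n$. ∎

### Proof of Lemma 2

Choose smooth fields $f_j\to f$ locally uniformly. We claim that for each compact set $A$ there are $T_A,R_A$ with the following property. For all large $j$, each $f_j$-trajectory from $A$ lies in $B_R$ at some time in $[1,T_A]$ and stays in $B_{R_A}$ until then.

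Otherwise, take violating trajectories with $j$, $T_A$, and $R_A$ tending to infinity. By Kamke's convergence theorem [16, Ch. II, Th. 3.2], a subsequence converges uniformly on compact intervals to an $f$-trajectory. That trajectory lies in $B_R$ at some time $t\ge1$, a contradiction.

Let $R'\ge R$ be the radius obtained for $\overline B_R$, and now take $A=\overline B_{R'+1}$. By repeated use of the claim, for large $j$ the flow $\varphi_t$ of $f_j$ is defined on $A$ for all $t\ge0$, and $\varphi_t(A)\subset B_{R'}$ for $t\ge T_A$. In particular, no point of $\partial A$ is stationary or periodic.

Thus $(\varphi_t(z)-z)/t$, extended by $f_j(z)$ at $t=0$, is a homotopy without zeros on $\partial A$. At $t=T_A$, it points strictly inward. Hence $f_j$ has degree $(-1)^N$ on $B_{R'+1}$. All zeros of $f$ lie in $B_R$, so approximation and excision give the result. ∎

### Proof of Lemma 3

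Write $T(y_+,y_-)=(y_+,-y_-)$. Small perturbations that commute with $T$ change neither degree. By polynomial approximation and averaging with $THT$, we may assume that $H$ is smooth.

Add a small map $(y_+,y_-)\mapsto(b,Ay_-)$. By the parametric Sard theorem, all zeros with $y_-\ne0$ are nondegenerate for almost every $(b,A)$. For almost every $b$, the restriction to $Y_+$ has finitely many zeros, all nondegenerate. At these zeros, the full Jacobian is block diagonal, and its second block is nonsingular for almost every $A$.

Each degree is now congruent modulo two to the corresponding number of zeros. The zeros outside $Y_+$ occur in pairs $\{y,Ty\}$. ∎

### Proof of Theorem 2

*Step 1: A reference problem.* Fix $u^0\in\mathcal D\cap\operatorname{int}\Omega$ and orthonormal vectors $b_1,b_2\in\ker D$. Describe a test problem by $a$ and the matrix $[c,-G]$, which equals $M(a)$. Let
$$M_*=[b_2,-b_1,\dots,-b_1].$$
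The problem $(u^0,M_*)$ is regular. The point $u^0$ does not solve it, because $-b_2$ is a feasible descent direction.

Define continuous functions of $z$ recursively by
$$\bar w^j(z)=W_j\big(z,0,M_*\bar w^1(z),\dots,M_*\bar w^{j-1}(z)\big).$$
When $U(z)=u^0$, these are the weights that the network uses on the reference problem.

*Step 2: Rank-one perturbations.* For $\eta=(\eta_0,\dots,\eta_m)\in[-1,1]^{m+1}$, put
$$\zeta_i=\eta_i+1-\max_j\eta_j,\qquad\omega=(1,2\zeta_1^+,\dots,2\zeta_m^+)^T.$$
Then $\zeta\in[-1,1]^{m+1}$ and $\max_i\zeta_i=1$. Hence $\zeta^T\omega=\zeta_0+2\sum_{i\ge1}(\zeta_i^+)^2\ge1$. Define

$$M_\eta=M_*-\frac{(M_*\omega)\,\zeta^T}{\zeta^T\omega}.\tag{8}$$

Let $a\in\mathcal D\cap\operatorname{int}\Omega$. Since $M_\eta\omega=0$, the vector $c$ is a nonnegative combination of the $G_i$. Thus $a$ solves $(a,M_\eta)$.

Put $\sigma=\sum_{i\ge1}\omega_i$. The vector $s=b_1+\sigma b_2$ is orthogonal to $M_*\omega=b_2-\sigma b_1$, so $G_i^Ts=1$ for every $i$. Thus $(a,M_\eta)$ is regular.

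Choose $\varepsilon>0$ such that the closed $\varepsilon$-ball about $u^0$ lies in $\operatorname{int}\Omega$, and put
$$\Xi=\{x\in\ker D\mid\|x\|\le\varepsilon\}\times[-1,1]^{m+1}.$$
This set has dimension $m+n-p+1$. For $\xi=(x,\eta)\in\Xi$, let $f(\xi,z)$ be the right-hand side of the network on $(u^0+x,M_\eta)$. It is jointly continuous. Let $R$ be given by (B2) for this compact family.

*Step 3: The degree argument.* Suppose that $N+k\le m+n-p$. With $\bar z=(z+z')/2$, define
$$\psi(\xi,z,z')=\big(z-z',\ \eta^T\bar w^1(\bar z),\dots,\eta^T\bar w^k(\bar z),\ 0,\dots,0\big)\in\mathbb R^{m+n-p+1}.$$
There is at least one trailing zero. Identify this space with the space containing $\Xi$, and set
$$H(\xi,z,z')=\big(\psi(\xi,z,z'),\,f(\xi,z),\,f(-\xi,z')\big),\qquad O=\operatorname{int}\Xi\times B_R\times B_R.$$
The map $H$ commutes with $T(\xi,z,z')=(-\xi,z',z)$.

Suppose that $H$ has a zero on $\partial O$. Then $z=z'$ is an equilibrium for both $\xi$ and $-\xi$, and $\|z\|<R$ by (B2). By (B1), $U(z)=u^0+x=u^0-x$, so $x=0$. Since the zero lies on the boundary, $\|\eta\|_\infty=1$. Applying $T$ if necessary, we may assume that $\max_i\eta_i=1$, so that $\zeta=\eta$.

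Now $\psi=0$ and (8) give $M_\eta\bar w^j(z)=M_*\bar w^j(z)$ for every $j$. By induction on $j$, the network at $z$ uses the same weights and receives the same products on $(u^0,M_\eta)$ as on $(u^0,M_*)$. In both problems, $g(u^0)=0$. Hence $z$ is an equilibrium of the reference problem with output $u^0$, contrary to (B1).

Thus $\deg(H,O,0)$ is defined. It is zero, because the image of $H$ lies in a hyperplane. On the fixed subspace $\{\xi=0,\ z=z'\}$, however, $H$ is the map $z\mapsto f(0,z)$, whose degree is odd by Lemma 2. This contradicts Lemma 3. ∎

### Proof of Theorem 3

Use orthonormal affine coordinates on $\mathcal D$, and replace $F$ and $g'$ by their components along $\mathcal D$. Then $F$ is monotone and locally Lipschitz. Write
$$\tilde u=P_{X(u,\theta)}[u-F(u)],\qquad\dot u=\tilde u-u,\qquad\tilde g=g(u)+g'(u)^T\dot u.$$

*Step 1: The projection.* By concavity, $C\subset X(u,\theta)$, and $\hat u$ satisfies each of the $q$ inequalities with margin at least $\delta=\min_ig_i(\hat u)>0$. Hence there is $\tau\in\mathbb R^q_+$ such that, with $\lambda=\sum_j\tau_j\theta^j$,

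$$\nu:=g'(u)\lambda-F(u)-\dot u\in N_X(\tilde u),\qquad(\theta^j)^T\tilde g\ge0,\qquad\lambda^T\tilde g=0.\tag{9}$$

The inequality $\nu^T(\hat u-\tilde u)\le0$ gives $\delta\sum_j\tau_j\le[F(u)+\dot u]^T(\hat u-\tilde u)$. Since $\hat u$ is feasible, $\tilde u$ is locally bounded, and hence so is $\tau$. Passing to limits in (9) and using uniqueness of the projection shows that $\tilde u$ is continuous in the state, $g(u)$, and the products.

Thus (4) is of type II, and trajectories exist locally. Fix one. Time derivatives below are taken almost everywhere.

*Step 2: The weights.* Put $x=y-g(u)$. Then $\theta=P_\Delta(x)$ and
$$\dot x=\theta-x-\tilde g.$$
The projection acts on each group separately, so its monotonicity gives $(\dot\theta^j)^T\dot x\ge0$. The function $t'\mapsto[x(t)-\theta(t)]^T\theta^j(t')$ is maximal at $t'=t$, so $(\dot\theta^j)^T(x-\theta)=0$. Therefore
$$(\dot\theta^j)^T\tilde g\le0.\tag{10}$$

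For $i\in I_j$, let $\Psi_i=\frac12\|x^j-e_i\|^2-\frac12\|x^j-\theta^j\|^2\ge0$. The projection inequality and (9) give
$$\dot\Psi_i=(\theta^j-e_i)^T(\theta-x-\tilde g)\le\tilde g_i.\tag{11}$$

*Step 3: The gap function.* Define
$$\Gamma=\max_{v\in X(u,\theta)}\{F(u)^T(u-v)-\tfrac12\|u-v\|^2\},\qquad\beta=-F(u)^T\dot u-\|\dot u\|^2.$$
The maximum is attained at $\tilde u$. Together with (9), this gives
$$\Gamma=\beta+\tfrac12\|\dot u\|^2,\qquad\beta=\lambda^Tg(u)+\nu^T\dot u.\tag{12}$$

By Lagrangian duality,
$$\Gamma=\min_{\tau\ge0}\{\lambda^Tg(u)+\phi(u,F(u)-g'(u)\lambda)\},\qquad\phi(u,L)=\max_{v\in X}\{L^T(u-v)-\tfrac12\|u-v\|^2\}.$$
The function $\phi$ is continuously differentiable. At the multiplier in (9), $\nabla_u\phi=-\nu$ and $\nabla_L\phi=-\dot u$. The minimum can locally be restricted to bounded $\tau$, so $\Gamma$ is locally Lipschitz in $t$.

Fix a time at which $\Gamma$, $\theta$, $F(u)$, and $g'(u)$ are differentiable, and freeze $\tau$ at its current value. The expression being minimized is at least $\Gamma$ at all times and equals it at this time. The two derivatives therefore agree:

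$$\dot\Gamma=\sum_j\tau_j(\dot\theta^j)^T\tilde g+\lambda^T[\tilde g-g(u)]-\nu^T\dot u-\dot u^T\frac{dF(u)}{dt}+\sum_i\lambda_i\dot u^T\frac{d\nabla g_i(u)}{dt}.$$

By (9), (10), (12), and the monotonicity of $F$ and $-\nabla g_i$,
$$\dot\Gamma=-\beta-\varrho\quad\text{for some }\varrho(t)\ge0.\tag{13}$$

*Step 4: The energy function.* Let $u^*$ be a solution, and put $F^*=F(u^*)$ and $e=u-u^*$. By the Slater condition, there is $\lambda^*\ge0$ with $(\lambda^*)^Tg(u^*)=0$ and $\nu^*:=g'(u^*)\lambda^*-F^*\in N_X(u^*)$. Let
$$\ell=(\nu^*)^Te-(\lambda^*)^Tg(u).$$

Concavity gives $e^Tg'(u)\lambda\le\lambda^Tg(u)$ and $-e^TF^*\le\ell$. Also, $-e^T\nu\le\dot u^T\nu$, because $\nu\in N_X(\tilde u)$. Hence (9) and (12) imply
$$e^T\dot u\le\beta+\ell-e^T[F(u)-F^*].\tag{14}$$
Direct differentiation gives
$$\dot\ell+\ell=(\nu^*)^T(\tilde u-u^*)-(\lambda^*)^T\tilde g\le-(\lambda^*)^T\tilde g.\tag{15}$$

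Define
$$\mathcal E=\tfrac12\|e\|^2+\Gamma+\ell+\sum_i\lambda_i^*\Psi_i.$$
From (11)–(15),
$$\dot{\mathcal E}\le-e^T[F(u)-F^*]-\varrho\le0,\qquad\mathcal E\ge\tfrac12\|e+\dot u\|^2=\tfrac12\|\tilde u-u^*\|^2.$$

Thus $\tilde u$ is bounded. The equations $\dot u=\tilde u-u$ and $\dot y=\theta-y$ show that the trajectory is bounded, hence global, and that $\operatorname{dist}(y,\Delta)\to0$. Moreover, $\mathcal E$ converges, and both $\varrho$ and $e^T[F(u)-F^*]$ are integrable on $[0,\infty)$.

*Step 5: Cluster points are solutions.* By (13),
$$\|\dot u\|^2=\dot\Gamma+\varrho-F(u)^T\dot u.$$
In the gradient case, the last term is the derivative of a bounded function of time. In the cocoercive case,
$$-F(u)^T\dot u\le-(F^*)^T\dot u+\tfrac12\|\dot u\|^2+\tfrac1{2\gamma}e^T[F(u)-F^*].$$
In either case, $\int_0^\infty\|\dot u\|^2dt<\infty$. Since $\dot u$ is a continuous function of a bounded Lipschitz trajectory, it is uniformly continuous. Hence $\dot u\to0$.

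Let $u(t_r)\to\bar u$ with $t_r\to\infty$. Then $\bar u\in X$. Integrate (11) over $[t_r,t_r+T]$, using $\tilde g_i=g_i(u)+\frac d{dt}g_i(u)$, and let $r\to\infty$. This gives $Tg_i(\bar u)\ge-K_0$, with $K_0$ independent of $T$. Thus $\bar u\in C$.

For $v\in C\subset X(u,\theta)$, the projection inequality gives $[F(u)+\dot u]^T(v-\tilde u)\ge0$. In the limit, $\bar u$ solves (1).

*Step 6: The cluster point is unique.* Let $u^*$ and $u^{**}$ be cluster points. Both are solutions, so monotonicity gives
$$(u^{**}-u^*)^TF(u^*)=(u^{**}-u^*)^TF(u^{**})=0.$$
For both classes of mappings, this implies $F(u^{**})=F^*$.

The convex function $\Lambda(v)=(F^*)^Tv-(\lambda^*)^Tg(v)$ has gradient $-\nu^*$ at $u^*$. Therefore
$$\Lambda(u^*)\ge\Lambda(u^{**})\ge\Lambda(u^*)-(\nu^*)^T(u^{**}-u^*)\ge\Lambda(u^*).$$
It follows that $(\lambda^*)^Tg(u^{**})=0$ and $(\nu^*)^T(u^{**}-u^*)=0$. Both points then minimize $\Lambda(v)+(\nu^*)^Tv$ globally, so $\nabla\Lambda(u^{**})=-\nu^*$.

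Thus Step 4 applies to $u^{**}$ with the same $\lambda^*$, $\nu^*$, and $\ell$. The difference of the two energies is $\frac12\|u-u^*\|^2-\frac12\|u-u^{**}\|^2$, and it converges. Evaluating its limit along the two subsequences gives $u^*=u^{**}$. ∎

### Proof of Corollary 1

Regular test problems belong to the stated class, so Theorem 2 gives the lower bound.

For $k\ge2$, use (4) and Theorem 3. For $k=1$, take coordinates on $\mathcal D$ and use (2) with no equations, with $\alpha=1$, and with $X$ in place of $\Omega$. This network has size $m+n-p$, and its equilibria are the Karush–Kuhn–Tucker pairs. The proof of [1, Th. 1] uses the box only through the projection inequality. It therefore shows that every trajectory converges to such a pair.

It remains to check (B2). On a compact set of regular test problems, finitely many Slater points suffice, with a common positive margin. Hence the solutions $u^*=P_C(a-c)$ are uniformly bounded. So are their multipliers, since $(\lambda^*)^Tg(\hat u)\le F(u^*)^T(\hat u-u^*)$. Together with the compactness of $\Delta$, this gives (B2) for both networks. ∎
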